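# RIDGELESS TRANSDUCTIVE KERNEL LEARNING BEYOND LOCAL COMPLEXITY: SHARP RATES FROM SUBSET SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unconstrained least squares has no hypothesis ball on which to base a generalization bound. The Unbounded Transductive Local Complexity (UTLC) analysis replaces the ball by the diameter of the least-squares solutions on subsets of the sample. It obtains the classical rate $N^{-2\beta/(2\beta+1)}$, where $N$ is the smaller of the training and test sizes and the eigenvalues decay as $j^{-2\beta}$. We show that, for bounded kernels, subset solutions carry more information than local complexity extracts. A bounded diameter reduces the cost of $Q$ comparable eigendirections from $Q/N$ to $\sqrt Q/N$. The excess risk becomes $N^{-4\beta/(4\beta+1)}$, and $N^{-2/3}$ with no spectral assumption. For balanced splits these rates are minimax optimal over all learners, and we find the exact exponent when the residuals have only a bounded $q$th moment. Smaller subsets give more. For every sample with bounded kernel and labels, the excess risk against bounded-norm predictors is $\widetilde O((1+\widehat R^2)/N)$, where $\widehat R$ is the largest norm that the fit reaches as training points are added one at a time. This bound is computable from the training set and assumes nothing about the spectrum or the noise.

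## 1 INTRODUCTION

A transductive learner sees $n=m+u$ inputs and the labels of a uniformly random set of $m$ of them. It then competes with the best predictor on the remaining $u$ points. Fast rates in this model have been proved by adapting local Rademacher complexity (Bartlett et al., 2005) to sampling without replacement (Tolstikhin et al., 2014; Yang, 2026). Consider Transductive Kernel Learning (TKL) on a ball of a Reproducing Kernel Hilbert Space (RKHS), with Eigenvalue Decay Rate (EDR) $j^{-2\beta}$. The method gives $N^{-2\beta/(2\beta+1)}$ with $N=\min\{m,u\}$, the exponent of noisy regression (Caponnetto & De Vito, 2007).

The UTLC paper (Anonymous, 2026) removes the norm constraint. Its Theorem 4.3 proves the same rate for minimum-norm least squares, provided that the solutions on all subsets of sizes $m$, $u$ and $n$ have bounded diameter and bounded residuals. No lower bound accompanies that theorem. Its proof uses the diameter as the radius of a ball. But the assumption that an unconstrained fit stays in a ball on every subset also restricts the labels. We ask which rates this kind of information really implies.

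**Contribution.** Theorem 4.1 converts the diameter into a bound on the leverage-weighted residuals. Theorem 4.2 deduces excess-risk bounds that are polynomially faster than the local-complexity rate, for the same learner and every split ratio. Theorem 4.3 matches them with a lower bound for all learners on balanced splits, including for unbounded residuals.

We then turn to subsets smaller than the training set. Theorem 4.4 shows that one random chain of subset solutions certifies a parametric rate up to logarithms, in both the transductive and the i.i.d. model. Slow convergence of ridgeless regression therefore requires a large norm somewhere along its sample path, as in the peak associated with double descent (Belkin et al., 2019). Theorem 4.5 gives the exact order $\log N/N$ for this learner when the solutions on all subsets have bounded diameter.

Bounds that use only the norm of the final predictor give $\widetilde O(1/N)$ when its training loss vanishes (Srebro et al., 2010; Koehler et al., 2021), and a norm bound alone cannot beat $N^{-1/2}$ in general (Shamir, 2015). Raginsky & Recht (2026) bound out-of-sample error by the growth of the norm when the data can be interpolated. Stability bounds for kernel regression need a positive ridge (Bousquet & Elisseeff, 2002; Cortes et al., 2009). Our bounds need neither interpolation nor a ridge.

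Several ingredients are borrowed. Sensitivity to the choice of a subset is studied as resilience by Steinhardt et al. (2018) and, for regression, by Broderick et al. (2020). The Gaussian signs in Theorem 4.1 come from the classical computation of the absolutely summing constant of Euclidean space (Gordon, 1969). The passage from leverage-weighted residuals to risk is standard (Hsu et al., 2012). For stochastic gradient descent, a link between these residuals and the fluctuation of the iterates appears in Jain et al. (2017).

## 2 NOTATION

Throughout, $m,u\ge2$ and the sample $((\mathbf x_i,y_i))_{i=1}^n$ is fixed. For nonempty $A\subseteq[n]$, $P_A$ is the average over $A$, and $P_n=P_{[n]}$. The kernel $K$ has RKHS $\mathcal H_K$ with norm $\|\cdot\|$. We put $\phi_i=K(\cdot,\mathbf x_i)$ and work in the finite-dimensional span $\mathcal H$ of these vectors.

For a positive semidefinite operator $S$, let $\|v\|_S^2=\langle v,Sv\rangle$. We write $\Sigma+\lambda$ for $\Sigma+\lambda I$. For a function $r$ on $[n]$, let $\|r\|_q=(P_n|r|^q)^{1/q}$. The letters $c,C$ denote positive universal constants that may change between occurrences. Other dependence is shown by subscripts.

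| Symbol | Description |
|---|---|
| $\mathcal M,\mathcal U$ | Training and test index sets |
| $N$ | $\min\{m,u\}$ |
| $\kappa>0$ | A bound $K(\mathbf x_i,\mathbf x_i)\le\kappa^2$ for all $i$ |
| $\Sigma_A$, $\Sigma$ | $P_A\phi\phi^\top$ and $\Sigma_{[n]}$ |
| $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$ | Eigenvalues of the normalized Gram matrix $\mathbf K/n$ |
| $\widehat f_A$ | Minimum-norm least-squares solution on $A$ |
| $r_i$ | Full-sample residual $y_i-\widehat f_{[n]}(\mathbf x_i)$ |

Table 1: Main notation.

## 3 PROBLEM SETUP AND SUMMARY OF MAIN RESULTS

### 3.1 Problem Setup

The set $\mathcal M$ is a uniform $m$-subset of $[n]$, and $\mathcal U$ is its complement. With $\ell_f(i)=(f(\mathbf x_i)-y_i)^2$, the excess risk is
$$\mathcal E_{\mathcal U}(f)=P_{\mathcal U}\ell_f-\min_{h\in\mathcal H}P_{\mathcal U}\ell_h .$$
The ridgeless learner is $\widehat f_{\mathcal M}$. The diameter, called $D_0$ by Anonymous (2026), is
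$$D=\max\big\{\|\widehat f_A-\widehat f_B\|:\ |A|,|B|\in\{m,u,n\}\big\}.$$
Put $v_A=\widehat f_A-\widehat f_{[n]}$ and $b_A=P_A(r\phi)$. The normal equations give
$$\Sigma_Av_A=b_A,\qquad b_{[n]}=0,\qquad \mathcal E_{\mathcal U}(\widehat f_{\mathcal M})=\|v_{\mathcal M}-v_{\mathcal U}\|_{\Sigma_{\mathcal U}}^2\le\kappa^2D^2. \tag{3.1}$$

Let $L_0$ be the largest squared residual of these subset solutions at points where they do not all agree. If $\widehat\lambda_j\le C_Kj^{-2\beta}$ with $\beta>1/2$, then Anonymous (2026, Theorem 4.3) proves, with probability at least $1-e^{-x}$,
$$\mathcal E_{\mathcal U}(\widehat f_{\mathcal M})\le C_\beta\Big[(C_KD^2)^{\frac1{2\beta+1}}\Big(\frac{L_0}N\Big)^{\frac{2\beta}{2\beta+1}}+\frac{L_0x}N\Big]. \tag{3.2}$$

### 3.2 Summary of Main Results

| What is bounded | Rate from earlier bounds | This paper | Optimality |
|---|---|---|---|
| $D$ and residuals, EDR $j^{-2\beta}$ | $N^{-2\beta/(2\beta+1)}$ | $N^{-4\beta/(4\beta+1)}$ | Minimax |
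| $D$ and residuals, any spectrum | $N^{-1/2}$ | $N^{-2/3}$ | Minimax |
| $D$ and a $q$th residual moment, EDR $j^{-2\beta}$ | Depends on $L_0$ | $N^{-\gamma}$, see (4.5) | Minimax |
| Labels, comparator norm and peak norm $\widehat R$, any spectrum | $N^{-1/2}$ | $\log^3N/N$ | Parametric up to logarithms |
| Diameter over all subsets, any spectrum | $N^{-1/2}$ | $\log N/N$ | Exact for $\widehat f_{\mathcal M}$ |

Table 2: Rates for bounded kernels. Upper bounds hold for all $m,u$. Lower bounds use balanced splits.

## 4 MAIN RESULTS

### 4.1 A Square-Root Inequality for the Residuals

Let $\Pi$ project onto $Q$ eigendirections of $\Sigma$ with eigenvalues of order $\lambda$. These directions contribute about $P_n[r^2\|\Pi\phi\|^2]/(\lambda N)$ to the risk. If one knows only that $|r_i|\le\tau$, the best bound on this is of order $\tau^2Q/N$. The diameter improves it.

**Theorem 4.1 (Square-Root Inequality).** Let $\lambda\ge2\kappa^2/N$. Let $\Pi$ be the spectral projection of $\Sigma$ for the interval $(\lambda,2\lambda]$, and let $Q$ be its rank. For every $\tau>0$,
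$$\frac1\lambda P_n\Big[r^2\,\mathbb 1_{\{|r|\le\tau\}}\,\|\Pi\phi\|^2\Big]\le26\,\kappa D\tau\sqrt Q. \tag{4.1}$$

The inequality is deterministic. Read backwards, it is a polynomial-time lower bound on $D$, and it shows that noise spread over the whole sample forces a large diameter. This is why the rates below do not contradict the lower bounds for noisy regression.

**Proof roadmap for Theorem 4.1.**

(1) Extend the diameter bound from subsets to weights by dependent rounding. The rounding error acts as a small ridge.

(2) Raise the weight of each point whose residual agrees in sign with a Gaussian direction, and lower the weights of the others.

(3) Test the weighted normal equation against that direction. The nonlinear remainder is a fraction of the main term and is absorbed.

### 4.2 Excess Risk of Ridgeless TKL

For $\lambda,\tau>0$, let $Q_l$ be the number of eigenvalues in $(2^l\lambda,2^{l+1}\lambda]$. Define
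$$\Psi(\lambda,\tau)=\sum_{l\ge0}\min\big\{\tau^2Q_l,\ \kappa D\tau\sqrt{Q_l}\big\}+\frac{\kappa^2}\lambda P_n\big[r^2\mathbb 1_{\{|r|>\tau\}}\big],\qquad \underline\lambda(x)=\frac{256\kappa^2(x+\log 4N)}N .$$

**Theorem 4.2 (Spectral Rates From The Diameter).** For every $\tau>0$ and $\lambda\ge\underline\lambda(1)$,
$$\mathbb E\,\mathcal E_{\mathcal U}(\widehat f_{\mathcal M})\le C\Big[D^2\lambda+\frac{\Psi(\lambda,\tau)}N\Big]. \tag{4.2}$$
If $x\ge1$, $\tau\ge\|r\|_\infty$ and $\lambda\ge\underline\lambda(x)$, then with probability at least $1-e^{-x}$,
$$\mathcal E_{\mathcal U}(\widehat f_{\mathcal M})\le C\Big[D^2\lambda+\frac{\Psi(\lambda,\tau)+\tau^2x}N\Big]. \tag{4.3}$$
If also $\widehat\lambda_j\le C_Kj^{-2\beta}$ for some $\beta>0$, then with probability at least $1-e^{-x}$,
$$\mathcal E_{\mathcal U}(\widehat f_{\mathcal M})\le C_\beta\Big[(C_KD^2)^{\frac1{4\beta+1}}\Big(\frac{\kappa D\tau}N\Big)^{\frac{4\beta}{4\beta+1}}+\frac{\kappa^2D^2(x+\log N)+\tau^2x}N\Big]. \tag{4.4}$$

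A bounded kernel always satisfies $\widehat\lambda_j\le\kappa^2/j$, so (4.4) always gives the rate $N^{-2/3}$. For a kernel of rank $d$, at most $\log_2(2N)$ of the $Q_l$ are nonzero. The sum in $\Psi$ is then at most $\kappa D\tau\sqrt{d\log_2(2N)}$, compared with the usual $\tau^2d$.

**Projected kernel and positive ridge.** The proofs use only (3.1) and the diameter bound. Both remain true if each $\phi_i$ is projected onto the span of the $v_A$ with $|A|\in\{m,u\}$, and $r_i$ is set to zero where the projection vanishes. Theorem 4.2 therefore holds for the projected kernel of Anonymous (2026), with $\tau^2=L_0$, and is directly comparable with (3.2). That paper also shows that its training-label ridge rule at most doubles the excess risk and adds $2\varepsilon^2$. The new rates thus apply to that rule as well.

**Proof roadmap for Theorem 4.2.**

(1) Use matrix concentration to reduce the risk to $D^2\lambda$ plus the noise in eigendirections above $\lambda$.

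(2) Bound that noise by applying Theorem 4.1 to each dyadic band.

### 4.3 Minimax Optimality

For $\beta\ge1/2$ and $q\in[2,\infty]$, let $\mathcal S_{\beta,q}$ be the set of kernels and samples satisfying
$$K(\mathbf x_i,\mathbf x_i)\le1,\qquad D\le1,\qquad\|r\|_q\le1,\qquad\widehat\lambda_j\le j^{-2\beta}.$$
At $\beta=1/2$ the last condition follows from the first. A learner receives the kernel, all inputs, the split and the training labels. It may randomize and output arbitrary real predictions.

**Theorem 4.3 (Minimax Rate Under A Bounded Diameter).** Fix $\theta\in(0,1/2]$ and put
$$\gamma=\frac{4\beta(1-1/q)}{4\beta+1-2/q}. \tag{4.5}$$
For all sufficiently large $n$ and all splits with $N\ge\theta n$,
$$c_{\beta,q,\theta}N^{-\gamma}\le\inf_{\widehat f}\sup_{\mathcal S_{\beta,q}}\mathbb E\,\mathcal E_{\mathcal U}(\widehat f)\le\sup_{\mathcal S_{\beta,q}}\mathbb E\,\mathcal E_{\mathcal U}(\widehat f_{\mathcal M})\le C_{\beta,q}N^{-\gamma}. \tag{4.6}$$
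Moreover, for every learner there is a sample in $\mathcal S_{\beta,q}$ on which $\mathcal E_{\mathcal U}\ge c_{\beta,q,\theta}N^{-\gamma}$ with probability at least $1/4$. For $q=\infty$, the hard samples also satisfy $L_0\le1$.

Ridgeless least squares has no tuning parameter, so it is minimax optimal for all $\beta$ and $q$ at once.

**The kernel bound is needed.** Take $Q=\lfloor n^{1/(2\beta+1)}\rfloor$ orthogonal vectors $\phi_j$ of length $\sqrt Q$ with independent sign labels, and set all other vectors and labels to zero. This is a variant of an example in Anonymous (2026, Appendix D.6). Here $D,L_0\le1$ and $\widehat\lambda_j\le j^{-2\beta}$. The test oracle interpolates, while the test signs are unpredictable. Every learner therefore has expected excess risk at least $Q/n$. So the exponent in (3.2) is exact when $\kappa$ may grow with $n$, and the exponent in (4.4) is exact when it may not.

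**Proof roadmap for Theorem 4.3.**

(1) Place points with zero labels so that every large subset is well conditioned. This keeps $D$ bounded.

(2) Add $Q$ points with random labels, and measure how much of them the test oracle fits.

### 4.4 Parametric Rates from Smaller Subsets

Order the training points uniformly at random, and let $A_k$ consist of the first $k$. The peak norm is
$$\widehat R=\max_{1\le k\le m}\|\widehat f_{A_k}\| .$$
The diameter $D$ involves the test labels and a maximum over all subsets of the given sizes. In contrast, $\widehat R$ is computed from $m$ fits to the training data.

**Theorem 4.4 (Parametric Rate From The Peak Norm).** Suppose $|y_i|\le Y$ for all $i$, and let $x\ge1$. With probability at least $1-e^{-x}$, simultaneously for all $f\in\mathcal H_K$,
$$P_{\mathcal U}\ell_{\widehat f_{\mathcal M}}-P_{\mathcal U}\ell_f\le\frac{C(x+\log N)\log N}N\Big[Y^2+\kappa^2\|f\|^2+\kappa^2\widehat R^2\log N\Big]. \tag{4.7}$$
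Suppose instead that the $m$ training pairs are i.i.d., that $K$ is measurable with separable RKHS, and that $K(\mathbf x,\mathbf x)\le\kappa^2$ and $|y|\le Y$ almost surely. Then (4.7) holds with $N=m$ and with the population expectation in place of $P_{\mathcal U}$.

Unlike bounds based on the final norm, (4.7) has no term of order $N^{-1/2}$, even when the best achievable loss is of order one.

**Proof roadmap for Theorem 4.4.**

(1) Fix a full-sample ridge solution as a reference.

(2) Show that its residual noise at eigenvalue scale $\lambda$ forces a large norm on a subsample of size about $\kappa^2/\lambda$.

(3) Sum over scales and absorb their interaction.

(4) Pass to the test loss.

A worst-case assumption removes the label bound and two logarithms. Let $\overline D$ be the diameter of the $\widehat f_A$ over all nonempty $A\subseteq[n]$. Let $h_i$ be the leverage of point $i$, that is, the $i$th diagonal entry of the orthogonal projection $\mathbf H$ onto the range of $\mathbf K$.

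**Theorem 4.5 (Diameter Over All Subsets).** Every sample satisfies
$$\sum_{i=1}^nh_ir_i^2\le\kappa^2\overline D^2. \tag{4.8}$$
For $x\ge1$, with probability at least $1-e^{-x}$,
$$\mathcal E_{\mathcal U}(\widehat f_{\mathcal M})\le C\kappa^2\overline D^2\,\frac{x+\log N}N. \tag{4.9}$$
For arbitrarily large $m=u$, there are samples with $\kappa=1$ and $\overline D\le3$ on which $\mathcal E_{\mathcal U}(\widehat f_{\mathcal M})\ge c\log N/N$ with probability at least $1/3$.

## 5 CONCLUSION

For bounded kernels, the subset solutions of least squares control the residuals as well as the location of the fit. This gives exact minimax exponents that are faster than the local-complexity rate, and a computable bound of parametric order up to logarithms.

We leave three questions open. The lower bounds use balanced splits, and the exact rate when $N/n\to0$ may be faster. For a general spectrum, we do not know whether $\sum_l\sqrt{Q_l}$ can be replaced by $(\sum_lQ_l)^{1/2}$. We have also not optimized the logarithms in (4.7).

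## REFERENCES

Anonymous. Transductive learning over unbounded losses: An unbounded transductive local complexity approach. Submitted to ICLR 2027, 2026.

P. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 33, 2005.

M. Belkin, D. Hsu, S. Ma, and S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. *PNAS*, 116, 2019.

A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 139, 1990.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

T. Broderick, R. Giordano, and R. Meager. An automatic finite-sample robustness metric. arXiv:2011.14999, 2020.

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7, 2007.

C. Cortes, M. Mohri, D. Pechyony, and A. Rastogi. Stability analysis and learning bounds for transductive regression algorithms. arXiv:0904.0814, 2009.

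M. Dereziński and M. Warmuth. Reverse iterative volume sampling for linear regression. *JMLR*, 19, 2018.

Y. Gordon. On $p$-absolutely summing constants of Banach spaces. *Israel J. Math.*, 7, 1969.

D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

D. Hsu, S. Kakade, and T. Zhang. Random design analysis of ridge regression. *COLT*, 2012.

P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, V. Pillutla, and A. Sidford. A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). *FSTTCS*, 2017.

T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 33, 2005.

F. Koehler, L. Zhou, D. Sutherland, and N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *NeurIPS*, 2021.

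V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.

S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 127, 2017.

M. Raginsky and B. Recht. Separating geometry from probability in the analysis of generalization. arXiv:2604.19560, 2026.

O. Shamir. The sample complexity of learning linear predictors with the squared loss. *JMLR*, 16, 2015.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. *FOCS*, 2001.

J. Steinhardt, M. Charikar, and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

I. Tolstikhin, G. Blanchard, and M. Kloft. Localized complexities for transductive learning. *COLT*, 2014.

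J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Y. Yang. Even sharper bounds for transductive learning and its applications. *NeurIPS*, 2026. arXiv:2609.28459.

**Guide to the appendix.** Section A records two standard concentration bounds. Section B proves Theorem 4.1. Section C proves Theorems 4.2 and 4.3, and Section D proves Theorems 4.4 and 4.5.

## A MATHEMATICAL TOOLS

We draw a set $A$ of nominal size $k$ in one of two ways. In *uniform sampling*, $A$ is a uniform $k$-subset. In *Bernoulli sampling*, each index is included independently with probability $k/n\le1/2$, and $k>0$ need not be an integer. In both cases write $\widetilde Pz=k^{-1}\sum_{i\in A}z_i$ and $\widetilde\Sigma=\widetilde P\phi\phi^\top$.

**Lemma A.1 (Matrix Concentration).** Let $S=\Sigma+\lambda$, $s\ge\max\{1,\log(\kappa^2/\lambda)\}$ and $\rho=\kappa^2/(k\lambda)\le1/s$. Under either scheme, with probability at least $1-e^{-s}$,
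$$\|S^{-1/2}(\widetilde\Sigma-\Sigma)S^{-1/2}\|_{\rm op}\le4\sqrt{s\rho}.$$

*Proof.* We follow the intrinsic-dimension argument of Minsker (2017). Call the matrix $X$. Under Bernoulli sampling, or sampling with replacement, $X$ is a sum of independent centered symmetric matrices of norm at most $\rho$. The sum of their second moments is at most $\rho S^{-1}\Sigma$. For $|t|\le1/\rho$, Tropp (2012, Lemmas 3.4 and 6.7) gives $\mathbb E\operatorname{tr}e^{tX}\le\operatorname{tr}\exp(t^2\rho S^{-1}\Sigma)$. Take $t=\sqrt{s/\rho}$. Since $0\preceq S^{-1}\Sigma\preceq I$,
$$\mathbb E\operatorname{tr}(\cosh(tX)-I)\le e^s\operatorname{tr}(S^{-1}\Sigma)\le e^s\kappa^2/\lambda\le e^{2s}.$$
The function $\operatorname{tr}\cosh$ is convex, so its expectation can only decrease on passing to sampling without replacement (Hoeffding, 1963; Gross & Nesme, 2010). Markov's inequality and $\cosh(4s)-1\ge e^{3s}$ finish the proof. □

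**Lemma A.2 (Vector Concentration).** Let $z_i\in\mathcal H$ satisfy $\|z_i\|\le B$ and $P_nzz^\top\preceq\sigma^2I$. For $s\ge1$, put
$$G=P_n\|z\|^2,\qquad\xi=\widetilde Pz-P_nz,\qquad e_s=\sigma^2s/k+B^2s^2/k^2 .$$

(1) Under either scheme, $\mathbb E\|\xi\|^2\le G/k$, and $\|\xi\|^2\le C(G/k+e_s)$ with probability at least $1-e^{-s}$.

(2) Under Bernoulli sampling, for each fixed $\mu\in\mathcal H$, we have $\|\mu\|^2+G/k\le C(\|\mu+\xi\|^2+e_s)$ with probability at least $1-e^{-s}$.

*Proof.* The expectation bound is the variance formula for a sample mean. For independent summands, Talagrand's inequality (Klein & Rio, 2005, Theorems 1.1 and 1.2) gives, with probability at least $1-e^{-s}$,
$$\big|\|\xi\|-\mathbb E\|\xi\|\big|\le\tfrac12\mathbb E\|\xi\|+C\sqrt{e_s}. \tag{A.1}$$
The upper half also holds for uniform sampling, with the expectation computed with replacement (Tolstikhin et al., 2014, Theorem 2). This proves (1).

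Under Bernoulli sampling, $\mathbb E\|\xi\|^2\ge G/(2k)$. Integrating (A.1) gives $\mathbb E\|\xi\|^2\le C((\mathbb E\|\xi\|)^2+e_1)$. Its lower half then gives $G/k\le C(\|\xi\|^2+e_s)$. The scalar Bernstein inequality gives $|\langle\mu,\xi\rangle|\le C\|\mu\|\sqrt{e_s}$, and hence
$$\|\mu+\xi\|^2\ge\tfrac12\|\mu\|^2+\|\xi\|^2-Ce_s .$$
Applying both bounds at $s+\log2$ proves (2). □

## B PROOF OF THEOREM 4.1

### B.1 From subsets to weights

**Lemma B.1 (Weighted Solutions).** Let $w\in[0,1]^n$ satisfy $\sum_iw_i=N$. Put $\Sigma_w=N^{-1}\sum_iw_i\phi_i\phi_i^\top$ and $b_w=N^{-1}\sum_iw_ir_i\phi_i$. If $\lambda\ge\kappa^2/N$, then $\|(\Sigma_w+\lambda)^{-1}b_w\|\le D$.

*Proof.* By Srinivasan (2001), there is a random $N$-subset $A$ with $\Pr\{i\in A\}=w_i$ whose inclusion indicators have covariances $c_{ij}\le0$ for $i\ne j$. Since $|A|$ is constant, $\sum_jc_{ij}=0$. For any vectors $z_i$ it follows that
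$$\sum_{i,j}c_{ij}\langle z_i,z_j\rangle=\frac12\sum_{i\ne j}|c_{ij}|\,\|z_i-z_j\|^2\le2\sum_ic_{ii}\|z_i\|^2\le2\sum_iw_i\|z_i\|^2 .$$
Fix $a\in\mathcal H$ and take $z_i=\langle\phi_i,a\rangle\phi_i/N$. Then
$$\mathbb E\|\Sigma_Aa\|^2\le\|\Sigma_wa\|^2+\frac{2\kappa^2}N\langle a,\Sigma_wa\rangle\le\|(\Sigma_w+\lambda)a\|^2 .$$
By (3.1),
$$\langle a,b_w\rangle=\mathbb E\langle a,b_A\rangle=\mathbb E\langle\Sigma_Aa,v_A\rangle\le D\|(\Sigma_w+\lambda)a\| .$$
Choosing $a=(\Sigma_w+\lambda)^{-2}b_w$ proves the claim. □

### B.2 The Gaussian perturbation

*Proof of Theorem 4.1.* Put $\bar r_i=r_i\mathbb 1_{\{|r_i|\le\tau\}}$, $a_i=\|\Pi\phi_i\|\le\kappa$ and $W=P_n(\bar r^2a^2)$. We must show $W\le26\kappa D\tau\lambda\sqrt Q$.

**Step 1: Choose the weights.** Let $g$ be a standard Gaussian vector in the range of $\Pi$. Define
$$\eta_i=\frac{\bar r_ia_i}{4\kappa\tau}\operatorname{sign}\langle\phi_i,g\rangle\in[-\tfrac14,\tfrac14],\qquad w_i=\frac Nn\cdot\frac{1+\eta_i}{1+P_n\eta}.$$
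These weights sum to $N$, and they lie in $[0,1]$ because $N/n\le1/2$. Let $v$ solve
$$\big(\Sigma+\lambda+P_n(\eta\phi\phi^\top)\big)v=P_n(\eta r\phi). \tag{B.1}$$
Since $P_n(r\phi)=0$, we have $v=(\Sigma_w+\lambda')^{-1}b_w$ with $\lambda'=\lambda/(1+P_n\eta)\ge\kappa^2/N$. Lemma B.1 gives $\|v\|\le D$ for every $g$.

**Step 2: Bound the change in predictions.** Pair (B.1) with $v$. Since $\eta_i\ge-1/4$,
$$\tfrac34\|v\|_\Sigma^2\le P_n\big(\eta r\langle\phi,v\rangle\big)\le(P_n\eta^2r^2)^{1/2}\|v\|_\Sigma\le\frac{\sqrt W}{4\kappa}\|v\|_\Sigma .$$
The last inequality uses $|r_i|\le\tau$ wherever $\eta_i\ne0$. Thus $\|v\|_\Sigma\le\sqrt W/(3\kappa)$ for every $g$.

**Step 3: Test against the Gaussian direction.** Pair (B.1) with $g$ and take expectations:
$$\begin{aligned}\sqrt{\frac2\pi}\,\frac W{4\kappa\tau}&\overset{①}=\mathbb E\langle(\Sigma+\lambda)g,v\rangle+\mathbb E\,P_n\big(\eta\langle\phi,g\rangle\langle\phi,v\rangle\big)\\&\overset{②}\le3\lambda D\sqrt Q+\frac{\sqrt W}{3\kappa}\big(\mathbb E\,P_n\eta^2\langle\phi,g\rangle^2\big)^{1/2}\\&\overset{③}\le3\lambda D\sqrt Q+\frac W{12\kappa\tau}.\end{aligned}$$
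Step ① uses $\mathbb E|\langle\phi_i,g\rangle|=\sqrt{2/\pi}\,a_i$. Step ② uses $\|(\Sigma+\lambda)g\|\le3\lambda\|g\|$, Steps 1 and 2, and Cauchy–Schwarz. Step ③ uses $\mathbb E\langle\phi_i,g\rangle^2\le\kappa^2$, which bounds the expectation under the root by $W/(16\tau^2)$.

Finally, $\frac14\sqrt{2/\pi}-\frac1{12}>\frac3{26}$, which proves the claim. □

## C PROOFS OF THE SPECTRAL AND MINIMAX RATES

### C.1 Proof of Theorem 4.2

Let $S=\Sigma+\lambda$, and let $\Pi$ project onto the eigendirections of $\Sigma$ with eigenvalue above $\lambda$. Put $z_i=r_i\Pi S^{-1/2}\phi_i$, so that $P_nz=0$.

**Step 1: Reduce to the noise above level $\lambda$.** Apply Lemma A.1 with $s=x+\log4N$. Outside an event of probability at most $e^{-x}/(2N)$,
$$\|S^{-1/2}(\Sigma_A-\Sigma)S^{-1/2}\|_{\rm op}\le\tfrac14\qquad\text{for }A\in\{\mathcal M,\mathcal U\}. \tag{C.1}$$
Equation (3.1) gives
$$S^{1/2}v_A=(S^{1/2}-\Pi S^{-1/2}\Sigma)v_A+P_Az-\Pi S^{-1/2}(\Sigma_A-\Sigma)v_A .$$
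On an eigendirection with eigenvalue $t$, the first operator equals $\lambda/\sqrt{t+\lambda}$ if $t>\lambda$ and $\sqrt{t+\lambda}$ otherwise. Its norm is therefore at most $\sqrt{2\lambda}$. Under (C.1),
$$\tfrac34\|v_A\|_S\le\sqrt{2\lambda}\,D+\|P_Az\| .$$
Since (C.1) also gives $\Sigma_{\mathcal U}\preceq\frac54S$, we obtain
$$\mathcal E_{\mathcal U}(\widehat f_{\mathcal M})\le C\big(D^2\lambda+\|P_{\mathcal M}z\|^2+\|P_{\mathcal U}z\|^2\big). \tag{C.2}$$

**Step 2: Bound the noise.** Let $\Pi_l$ be the spectral projection for $(2^l\lambda,2^{l+1}\lambda]$. By Theorem 4.1 at level $2^l\lambda$,
$$P_n\big[r^2\mathbb 1_{\{|r|\le\tau\}}\|\Pi_lS^{-1/2}\phi\|^2\big]\le26\kappa D\tau\sqrt{Q_l}.$$
The left side is also at most $\tau^2\operatorname{tr}(\Pi_lS^{-1}\Sigma)\le\tau^2Q_l$. For the residuals above $\tau$, use $\|S^{-1/2}\phi_i\|^2\le\kappa^2/\lambda$. Summing gives
$$P_n\|z\|^2\le26\Psi(\lambda,\tau). \tag{C.3}$$

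**Step 3: Conclude.** For (4.2), take $x=1$. When (C.1) fails, the excess risk is at most $\kappa^2D^2$, so this event contributes at most $\kappa^2D^2/N\le D^2\lambda$. Otherwise use (C.2), (C.3) and the expectation bound in Lemma A.2(1).

For (4.3), Lemma A.2(1) applies with $\sigma=\tau$ and $B=\tau\kappa/\sqrt\lambda$. Use it for both $A\in\{\mathcal M,\mathcal U\}$ at $s=x+\log4$. Since $\lambda\ge\underline\lambda(x)$, it gives
$$\|P_Az\|^2\le C\big(P_n\|z\|^2+\tau^2x\big)/N. \tag{C.4}$$
The total failure probability is at most $e^{-x}$, and (4.3) follows.

Under the EDR, $Q_l\le(C_K/(2^l\lambda))^{1/(2\beta)}$. Hence
$$\sum_l\sqrt{Q_l}\le C_\beta(C_K/\lambda)^{1/(4\beta)}. \tag{C.5}$$
If $D=0$, the excess risk vanishes. Otherwise let $\lambda_*$ solve $D^2\lambda_*=\kappa D\tau(C_K/\lambda_*)^{1/(4\beta)}/N$. Then $D^2\lambda_*$ is the first term in (4.4). Taking $\lambda=\max\{\lambda_*,\underline\lambda(x)\}$ in (4.3) proves (4.4). □

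### C.2 Proof of Theorem 4.3

**Step 1: Upper bound.** Take $\kappa=1$, $\lambda=N^{-\gamma}$ and $\tau=N\lambda^{1+1/(4\beta)}$. Since $\gamma<1$, we have $\lambda\ge\underline\lambda(1)$ for large $N$. For finite $q$, (4.2) and (C.5) bound the expected excess risk by
$$C_\beta\Big[\lambda+\frac{\tau\lambda^{-1/(4\beta)}}N+\frac{\tau^{2-q}}{N\lambda}\Big].$$
By (4.5), all three terms equal $\lambda$. For $q=\infty$ we have $\tau=1$, and the third term is absent.

In the remaining steps, constants may depend on $\beta,q,\theta$.

**Step 2: A design that is well conditioned on every large subset.** Put $Q=\lfloor n^{\gamma/(2\beta)}\rfloor$, and now let $\lambda=Q^{-2\beta}/4$. Then $Q\to\infty$, $Q\le n^{2/3}$, $\lambda\asymp n^{-\gamma}$ and $4n\lambda\ge1$.

We use the small-ball method (Koltchinskii & Mendelson, 2015). Draw $\zeta_i=\sqrt Q\,g_i/\|g_i\|$, where $g_1,\dots,g_n$ are independent standard Gaussian vectors in $\mathbb R^Q$. For a unit vector $a$ and $c_0,t>0$,
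$$\Pr\{|\langle\zeta_1,a\rangle|<c_0\}\le\Pr\{|\langle g_1,a\rangle|<c_0t\}+\Pr\{\|g_1\|>t\sqrt Q\}\le c_0t+t^{-2}.$$
Choose $t$ and $c_0$ so that this is at most $\theta/4$.

Slabs in $\mathbb R^Q$ have VC dimension $O(Q)$. Their empirical measures therefore converge uniformly at rate $\sqrt{Q/n}\to0$ (Vershynin, 2018, Theorem 8.3.23). The $\zeta_i$ are isotropic and sub-Gaussian with a universal constant, so $\|P_n\zeta\zeta^\top-I\|_{\rm op}\to0$ in probability (Vershynin, 2018, Theorem 4.6.1). For large $n$, we can thus fix a realization with $P_n\zeta\zeta^\top\preceq3I$ such that, for every unit $a$, at most $\theta n/2$ indices satisfy $|\langle\zeta_i,a\rangle|<c_0$.

Use the linear kernel on $\mathbb R^Q$, with standard basis $e_1,\dots,e_Q$, and set
$$\phi_j=e_j/2\quad(j\le Q),\qquad\phi_i=\sqrt\lambda\,\zeta_i\quad(i>Q).$$
Then $\|\phi_i\|\le1/2$ and $\Sigma\preceq4\lambda I=Q^{-2\beta}I$. The rank is at most $Q$, so the kernel and EDR conditions hold.

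Let $|A|\ge\theta n$, and take $n$ large enough that $Q\le\theta n/4$. For every unit $a$, the set $A$ contains at least $\theta n/4$ indices $i>Q$ with $|\langle\zeta_i,a\rangle|\ge c_0$. Hence
$$\sum_{i\in A}\phi_i\phi_i^\top\succeq c_1n\lambda I,\qquad c_1=\theta c_0^2/4. \tag{C.6}$$

**Step 3: Labels.** Let $y_j=\pm\tau$ with independent uniform signs for $j\le Q$, and let $y_i=0$ otherwise. Here $\tau=c_2(n/Q)^{1/q}$ with $c_2\le1/2$. By (4.5),
$$\frac{\tau\sqrt Q}{n\lambda}=4c_2\,n^{1/q-1}Q^{2\beta+1/2-1/q}\asymp c_2 . \tag{C.7}$$
By (C.6), $\|\widehat f_A\|\le\tau\sqrt Q/(2c_1n\lambda)$ whenever $|A|\ge\theta n$. Choose $c_2$ so that this is at most $1/2$. Then $D\le1$ and $\|r\|_q\le c_2+1/4\le1$ for every choice of signs. When $q=\infty$, the same estimate gives $L_0\le1$.

**Step 4: The gain of the test oracle.** Let $\widehat y_i$ be the predictions of any learner. Put $k=|\mathcal U\cap[Q]|$ and $b=\sum_{i\in\mathcal U}y_i\phi_i$, so that $\|b\|^2=\tau^2k/4$. Since $u\Sigma_{\mathcal U}\preceq4n\lambda I$,
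$$u\,\mathcal E_{\mathcal U}=\sum_{i\in\mathcal U}(\widehat y_i^2-2\widehat y_iy_i)+\langle b,(u\Sigma_{\mathcal U})^{-1}b\rangle\ge-2\sum_{i\in\mathcal U}\widehat y_iy_i+\frac{\tau^2k}{16n\lambda}.$$
Condition on the split, the training labels and the learner's randomness. The remaining sum is then symmetric about zero. Since $\mathbb Ek=Qu/n$, equation (C.7) gives
$$\mathbb E\,\mathcal E_{\mathcal U}\ge\frac{\tau^2Q}{16n^2\lambda}\asymp\lambda\asymp N^{-\gamma}.$$
For large $n$, Chebyshev's inequality gives $k\ge Qu/(2n)$ with probability at least $1/2$. By symmetry, $\mathcal E_{\mathcal U}\ge\tau^2Q/(32n^2\lambda)$ with probability at least $1/4$. Each of these two bounds is an average over the signs, so each holds for some fixed choice of signs. □

## D PROOFS OF THE PARAMETRIC RATES

### D.1 Proof of Theorem 4.4

Put $J=\lceil\log_2N\rceil$, $s=x+\log8N$ and $\Lambda=C_1Js$. The universal constant $C_1\ge256$ is chosen in Step 3, and the constants $C$ in Steps 1 and 2 do not depend on it.

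If $N<6s$, then (4.7) follows from $\ell_{\widehat f_{\mathcal M}}\le(Y+\kappa\widehat R)^2$. Assume $N\ge6s$. Projecting $f$ onto $\mathcal H$ keeps its losses and does not increase its norm, so we may also assume $f\in\mathcal H$.

**Step 1: A reference predictor.** For $0\le l\le J$, set
$$k_l=2^{-l-1}N,\qquad\lambda_l=\Lambda\kappa^2/k_l,\qquad S_l=\Sigma+\lambda_l .$$
Define the deterministic quantities
$$f^\circ=S_0^{-1}P_n(y\phi),\qquad r_i^\circ=y_i-f^\circ(\mathbf x_i),\qquad\tau=Y+\kappa\|f^\circ\|,\qquad V=P_n\big((r^\circ)^2\phi\phi^\top\big),$$
$$T=\operatorname{tr}(VS_0^{-1}),\qquad G_l=\operatorname{tr}(VS_l^{-2}),\qquad Z=\tau^2+T/\Lambda .$$
Then $|r_i^\circ|\le\tau$ and $P_n(r^\circ\phi)=\lambda_0f^\circ$. We have $S_l^{-1}-S_{l+1}^{-1}\preceq\lambda_lS_l^{-2}$, and $\operatorname{tr}(VS_J^{-1})\le\tau^2$ because $\lambda_J\ge\kappa^2$. Telescoping gives
$$T\le\tau^2+\Lambda\kappa^2\sum_{l<J}G_l/k_l. \tag{D.1}$$

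**Step 2: One subsample at each scale.** Extend the training order to a uniform ordering of $[n]$. For each $l<J$, draw an independent variable $B_l\sim\mathrm{Bin}(n,k_l/n)$. The first $B_l$ indices form a Bernoulli sample of nominal size $k_l$. Since $k_l\le N/2$, Chernoff's inequality gives $\Pr\{B_l>m\}\le e^{-N/6}\le e^{-s}$. When $B_l\le m$, the subset solution $h$ on this sample satisfies $\|h\|\le\widehat R$. We set $h=0$ if the sample is empty.

Fix $l$, and write $S=S_l$, $v=h-f^\circ$, $E=\widetilde\Sigma-\Sigma$ and $\xi=(\widetilde P-P_n)(r^\circ\phi)$. Put $\mu_l=S^{-1}S_0f^\circ$. The normal equation $\widetilde\Sigma v=\lambda_0f^\circ+\xi$ has the two forms
$$Sv=\lambda_lh-(\lambda_l-\lambda_0)f^\circ+\xi-Ev, \tag{D.2}$$
$$\mu_l+S^{-1}\xi=S^{-1}\Sigma h+S^{-1}Ev. \tag{D.3}$$

Each of the following bounds holds with probability at least $1-e^{-s}$:
$$\|S^{-1/2}ES^{-1/2}\|_{\rm op}\le\epsilon:=4\sqrt{s/\Lambda}\le\tfrac14, \tag{D.4}$$
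$$\|S^{-1/2}\xi\|^2\le C(T+\tau^2s)/k_l\le C\lambda_lZ/\kappa^2, \tag{D.5}$$
$$\|\mu_l\|^2+G_l/k_l\le C\Big(\|\mu_l+S^{-1}\xi\|^2+\frac{\tau^2s}{\kappa^2\Lambda}\Big). \tag{D.6}$$
Bound (D.4) is Lemma A.1. Bound (D.5) is Lemma A.2(1) for $z_i=r_i^\circ S^{-1/2}\phi_i$, with $\sigma^2=\tau^2$ and $B=\tau\kappa/\sqrt{\lambda_l}$. Bound (D.6) is Lemma A.2(2) for $z_i=r_i^\circ S^{-1}\phi_i$, with $\sigma^2=\tau^2/\lambda_l$ and $B=\tau\kappa/\lambda_l$.

We also impose (D.4) and (D.5), with $l=0$, for the uniform samples $\mathcal M$ and $\mathcal U$, whose sizes exceed $k_0$. Including the conditions $B_l\le m$, all these events hold together with probability at least $1-(4J+4)e^{-s}\ge1-e^{-x}$. We work on their intersection.

Apply $S^{-1/2}$ to (D.2), and use (D.4), (D.5) and $\kappa^2\|f^\circ\|^2\le Z$. This gives
$$\|v\|_S^2\le C\lambda_l\big(\widehat R^2+Z/\kappa^2\big). \tag{D.7}$$
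By (D.3) and (D.4),
$$\|\mu_l+S^{-1}\xi\|\le\widehat R+\epsilon\lambda_l^{-1/2}\|v\|_S .$$
Inserting this and (D.7) into (D.6) yields, for every $l<J$,
$$\kappa^2\big(\|\mu_l\|^2+G_l/k_l\big)\le\Gamma:=C_2\big(\kappa^2\widehat R^2+Zs/\Lambda\big), \tag{D.8}$$
where $C_2$ does not depend on $C_1$.

**Step 3: Absorption.** Since $\mu_0=f^\circ$, (D.8) gives $\tau^2\le2Y^2+2\Gamma$. Combining (D.1) and (D.8),
$$Z\le2\tau^2+J\Gamma\le4Y^2+5J\Gamma=4Y^2+5C_2J\kappa^2\widehat R^2+\frac{5C_2}{C_1}Z .$$
Choose $C_1\ge10C_2$. Since $Z$ is finite,
$$Z\le C\big(Y^2+J\kappa^2\widehat R^2\big). \tag{D.9}$$

**Step 4: Test loss.** Put $b=P_{\mathcal U}(r^\circ\phi)$ and $\omega=\|S_0^{-1/2}b\|$. The mean of $b$ is $\lambda_0f^\circ$, so (D.5) for $\mathcal U$ gives $\omega^2\le C\lambda_0Z/\kappa^2$. For $d=f-f^\circ$,
$$P_{\mathcal U}\ell_f-P_{\mathcal U}\ell_{f^\circ}=\|d\|_{\Sigma_{\mathcal U}}^2-2\langle b,d\rangle .$$
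Bound (D.4) for $\mathcal U$ gives $\frac34S_0-\lambda_0\preceq\Sigma_{\mathcal U}\preceq\frac54S_0$. Therefore
$$-\tfrac43\omega^2-\lambda_0\|d\|^2\le P_{\mathcal U}\ell_f-P_{\mathcal U}\ell_{f^\circ}\le\tfrac94\|d\|_{S_0}^2+\omega^2 .$$
Use the lower bound for the comparator $f$. Use the upper bound for $\widehat f_{\mathcal M}$, which satisfies (D.7) with $l=0$ by the same derivation. We obtain
$$P_{\mathcal U}\ell_{\widehat f_{\mathcal M}}-P_{\mathcal U}\ell_f\le C\lambda_0\big(\widehat R^2+\|f\|^2+Z/\kappa^2\big).$$
Now (D.9) and $\lambda_0=2C_1Js\kappa^2/N$ prove (4.7). That inequality does not involve the auxiliary variables $B_l$.

**Step 5: Independent data.** Extend the training sequence to an infinite i.i.d. sequence, and use the next $u\ge m$ pairs as the test set. By exchangeability, (4.7) holds with probability at least $1-e^{-x}$ for each $u$. It therefore holds for infinitely many $u$ with at least that probability. The Hilbert-space strong law, applied to $y^2$, $y\phi$ and $\phi\phi^\top$, shows that almost surely $P_{\mathcal U}\ell_f$ converges to the population risk for all $f$ at once. Letting $u\to\infty$ finishes the proof. □

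### D.2 Proof of Theorem 4.5

**Step 1: Volume sampling.** The case $\mathbf K=0$ is trivial. Otherwise draw a set $B$ of size $\operatorname{rank}\mathbf K$ with probability equal to the principal minor $\det\mathbf H_B$. We use two classical facts about this distribution (Ben-Tal & Teboulle, 1990; Dereziński & Warmuth, 2018).

First, the inclusion indicators have means $h_i$ and covariance matrix $\operatorname{diag}(h)-\mathbf H\circ\mathbf H$, where $\circ$ is the entrywise product. This matrix is at most $\operatorname{diag}(h)$ by the Schur product theorem. Second, $\widehat f_B$ interpolates the labels on $B$, and $\mathbb E\widehat f_B=\widehat f_{[n]}$.

Thus $r_i=\langle\phi_i,v_B\rangle$ for $i\in B$, and $\mathbb Ev_B=0$. With $g_B=\sum_{i\in B}r_i\phi_i$,
$$\sum_ih_ir_i^2=\mathbb E\langle g_B,v_B\rangle=\mathbb E\langle g_B-\mathbb Eg_B,v_B\rangle\le\overline D\Big(\sum_ih_ir_i^2\|\phi_i\|^2\Big)^{1/2}.$$
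Since $\|\phi_i\|\le\kappa$, this proves (4.8).

**Step 2: Excess risk.** Use the notation of Section C.1 with $\lambda=\underline\lambda(x)$. Since $h_i=\langle\phi_i,(n\Sigma)^{-1}\phi_i\rangle$, inequality (4.8) gives $P_n\|z\|^2\le\kappa^2\overline D^2$. If $\phi_i\ne0$, the solution on $\{i\}$ interpolates $y_i$, so $|r_i|\le\kappa\overline D$. If $\phi_i=0$, then $z_i=0$. Hence (C.4) holds with $\tau=\kappa\overline D$, and (C.2) gives (4.9).

**Step 3: The logarithm is necessary.** Let $k=2^t$. Take $k$ distinct inputs with Gram matrix $I-\mathbf 1\mathbf 1^\top/(k+1)$, which is positive definite. Repeat each input $t$ times, give every point the label $1/k$, and set $n=tk$ and $m=u=n/2$.

On a subset containing $a$ distinct inputs, the minimum-norm interpolant gives each of them the coefficient
$$\alpha=\frac{k+1}{k(k+1-a)} .$$
Its squared norm is $a\alpha/k\le2$, so $\overline D\le3$. Its residual at an unseen input is $1/k+a\alpha/(k+1)=\alpha$.

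Let $X$ be the number of inputs whose $t$ copies all lie in $\mathcal U$. For the training set, $a=k-X$ and $\alpha\ge1/(X+1)$. The test oracle has zero loss, so
$$\mathcal E_{\mathcal U}(\widehat f_{\mathcal M})\ge\frac{tX}{u(X+1)^2}.$$
As $t\to\infty$, we have $\mathbb EX=k\prod_{i=0}^{t-1}\frac{u-i}{n-i}\to1$, while $\mathbb E[X(X-1)]\le k^22^{-2t}=1$. Since $\mathbb 1_{\{X\in\{1,2\}\}}\ge X-X(X-1)/2$, it follows that $\Pr\{X\in\{1,2\}\}\ge1/2-o(1)$. On this event the excess risk is at least $2t/(9u)\ge c\log N/N$. □
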